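# Hardness of Trading Length for Number in Disjoint s–t Paths, and Related Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of packing edge-disjoint paths of length at most $L$ between one source and one sink. If paths of length $\beta L$ are accepted, a minimum cost flow recovers a fraction $1-1/\beta$ of the optimum. We show that this loss cannot be improved by more than a polynomial, even in *undirected* graphs with unit lengths. Unless NP = ZPP, for no constant $\beta\ge2$ can a fraction $1-c/(\beta^3\log\beta)$ be recovered in polynomial time, where $c>0$ is an absolute constant.

Assuming P $\ne$ NP, we prove three further bounds, where $m$ is the number of edges. In directed graphs, the fraction $1-1/\beta$ is optimal for every constant $\beta$. For $\beta=1$ and lengths written in binary, the undirected problem cannot be approximated within $m^{1/2-\epsilon}$. Finally, directed integral splittable flow with polynomially bounded demands cannot be approximated within $m^{1-\epsilon}$.

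**Keywords:** bicriteria approximation, bounded length edge-disjoint paths, hardness of approximation, random walks, splittable flow.

## 1 Introduction

A maximum flow computation finds the largest number of edge-disjoint paths between two vertices, but gives no control over their lengths. With a length bound the problem becomes NP-hard [9]. Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis [8] studied its approximability along with that of several other routing problems. This paper concerns two problems for which their upper and lower bounds are far apart. Throughout, $m$ denotes the number of edges or arcs.

**Bounded Length Paths:** An instance of $(s,t)$-BLEDP consists of a graph with nonnegative integer edge lengths, two vertices $s$ and $t$, and a bound $L$. Its optimum OPT is the largest number of edge-disjoint $s$–$t$ paths of length at most $L$. Following [8], an *$(\alpha,\beta)$-approximation* returns at least $\alpha\cdot\mathrm{OPT}$ edge-disjoint $s$–$t$ paths of length at most $\beta L$. All paths may be taken to be simple.

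**Splittable Flow:** An instance of *integral splittable flow* (ISF) consists of a network with integer capacities and pairs $(s_i,t_i)$ with integer demands $d_i\le d_{\max}$. Each demand is feasible by itself. The aim is to serve as many pairs as possible simultaneously, where serving pair $i$ means giving it an integral $s_i$–$t_i$ flow of value $d_i$.

### 1.1 Overview of Our Results

**The undirected trade-off:** In [8], a $(1-1/\beta,\beta)$-approximation is obtained by computing a minimum cost flow and discarding its long paths. The undirected lower bound there shows that a constant fraction of the paths must be lost when $\beta<7/6$. Bley [4] has a similar bound for vertex-disjoint paths. These results leave room for a $(1-\epsilon,2)$-approximation for every constant $\epsilon>0$.

Our main result, Theorem 1, is that a fraction $\Omega(1/(\beta^3\log\beta))$ must be lost for every constant $\beta\ge2$, unless NP = ZPP. It holds in undirected graphs with unit lengths. Under this assumption, the stretch needed to keep a fraction $1-\epsilon$ of the paths is therefore $(1/\epsilon)^{\Theta(1)}$.

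The closest earlier work treats $\alpha=1$. Dokka and Goerigk [5] exclude every constant factor for a layered version of that problem. Bhaskar et al. [3] deduce that the longest of $k$ disjoint paths in an acyclic digraph cannot be minimized within $\log^{1-\epsilon}k$, unless NP has quasi-polynomial algorithms. As in [5], we use long even cycles to copy a choice. The argument in [5] relies on every layer being saturated. When a constant fraction of the paths may be dropped, paths can run backwards and the cycles can carry inconsistent choices. We obtain our gap from the slowness of a random walk, which withstands these errors.

**The directed trade-off:** For digraphs, the two-path result of Li, McCormick and Simchi-Levi [10] excludes a $(1/2+\epsilon,2-\epsilon)$-approximation. Theorem 2 determines the whole curve. Unless P = NP, constants $(\alpha,\beta)$ are achievable exactly when $\alpha\le1-1/\beta$.

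**No stretch:** For $\beta=1$, the paper [8] gives an $O(\sqrt m)$-approximation and matching hardness for digraphs, but only MAX SNP-hardness for undirected graphs. Theorem 3 gives NP-hardness within $m^{1/2-\epsilon}$ for undirected planar graphs with lengths in binary. The grid in this proof and its analysis are due to Shepherd and Vetta [14]. Our contribution is the observation that lengths can encode their priorities.

**ISF:** For polynomially bounded demands, [8] proves hardness $m^{1/2-\epsilon}$ and gives a ratio of $O(\sqrt{md_{\max}}\log^2m)$. Theorem 4 shows that in digraphs the factor $\sqrt{d_{\max}}$ is needed throughout the range $d_{\max}\le m$, up to factors $m^\epsilon$, unless P = NP. Azar and Regev [1] proved $m^{1-\epsilon}$-hardness for *unsplittable* flow, using exponentially large demands.

REMARK: We do not determine the undirected trade-off exactly. The necessary loss lies between roughly $\beta^{-3}$ and $\beta^{-1}$. Also, the polynomial bound in Theorem 3 uses exponentially large lengths. For unit lengths that theorem excludes only constant factors.

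### 1.2 Organization

Section 2 collects the hard problems and the deviation bound that we use. Section 3 treats $(\alpha,\beta)$-approximations, first in undirected and then in directed graphs. Section 4 treats $\beta=1$, and Section 5 treats ISF.

## 2 Hard Problems and a Deviation Bound

**Hard Problems:** A *form* is an expression $\pm x\pm x'\pm x''+a_0$ in three distinct $0/1$ variables, with $a_0\in\{-1,0,1\}$. Forms are evaluated over the integers.

**Proposition 2.1** *There is a constant $\delta\in(0,1)$ for which the following is NP-hard. Given $\mu$ forms, with each variable occurring in at most five of them, distinguish between these cases.*

- YES: *some assignment makes every form zero.*
- NO: *every assignment leaves at least $\delta\mu$ forms nonzero.*

**Proof:** Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\delta_0$ of the clauses [6].

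Apply the usual reduction to one-in-three satisfiability (cf. [13]). Write a negated variable as $1-x$. Replace each clause $l_1\vee l_2\vee l_3$ by the three forms
$$a+b-l_1,\qquad l_2+b+c-1,\qquad c+d-l_3,$$
where $a,b,c,d$ are new variables. These forms can vanish together exactly when the clause is true. Take $\delta=\delta_0/3$. ■

**Proposition 2.2** *Given a graph $H$ with terminals $x_1,y_1,x_2,y_2$, it is NP-hard to decide whether $H$ has an $x_1$–$y_1$ path and an $x_2$–$y_2$ path that are edge-disjoint, in each of the following settings.*

1. *$H$ is directed* [7].
2. *$H$ is undirected, some edges are designated wide, and the $x_2$–$y_2$ path must use only wide edges. Here $H$ may be taken planar, with $x_1,x_2,y_1,y_2$ in this order on the outer face* ([12]; see [14, Section 2]).

**Proposition 2.3** (Zuckerman [15]) *For every $\eta>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\eta}$.*

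**Deviation Bound:** We use Maurey's martingale argument for permutations [11] in the following form.

**Proposition 2.4** *Let $\Pi_1,\dots,\Pi_T$ be tuples of uniformly random bijections, all independent, whose domains have total size at most $D$. Let $\Psi_\tau$ be a function of $\Pi_1,\dots,\Pi_\tau$ that changes by at most $b$ when two values of one bijection in $\Pi_\tau$ are exchanged. Then for $z>0$,*
$$\Pr\Big[\sum_{\tau=1}^T\big(\Psi_\tau-E[\Psi_\tau\mid\Pi_1,\dots,\Pi_{\tau-1}]\big)\ge z\Big]\le e^{-z^2/(2Db^2)}.$$

**Proof:** Reveal the values of the bijections one at a time, in order of $\tau$. Two possible outcomes of the next value in $\Pi_\tau$ give conditional distributions that are coupled by a single exchange. Hence revealing that value changes the conditional expectation of $\Psi_\tau$ by at most $b$. The displayed sum is thus a sum of at most $D$ martingale differences, each bounded by $b$. Apply Azuma's inequality [2]. ■

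## 3 $(\alpha,\beta)$-Approximating $(s,t)$-BLEDP

### 3.1 Undirected Graphs

**Theorem 1** *There is a constant $c>0$ such that, unless* NP = ZPP, *for no constant $\beta\ge2$ does $(s,t)$-BLEDP on undirected graphs with unit lengths have a polynomial time*
$$\Big(1-\frac{c}{\beta^3\log\beta},\ \beta\Big)\text{-approximation.}$$
*The same holds for internally vertex-disjoint paths, and for acyclic digraphs.*

We build a network in which a path moves left or right across a strip of width $\Theta(W)$, and reaches $t$ when it leaves the strip. With a satisfying assignment, every path keeps its direction and leaves after $O(W)$ rounds. Otherwise the nonzero forms keep giving the paths new random directions, and some path stays for $\Omega(W^2)$ rounds. A routing is chosen with knowledge of the random wiring, but we show that it has too few choices to exploit this knowledge.

Fix an instance of Proposition 2.1. We may assume $\mu\ge300/\delta$. Let $W$ be an integer larger than a sufficiently large absolute constant, and put
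$$A=\frac9\delta,\qquad T=\Big\lfloor\frac{W^2}{10A^2}\Big\rfloor,\qquad N=\lceil7000\,W\ln W\rceil,$$
$$R=2\mu N,\qquad h=\Big\lfloor\frac{\delta\mu}{300}\Big\rfloor,\qquad L=48W+25 .$$

#### 3.1.1 The network

Each variable shares a form with at most ten others. Color the variables with colors $1,\dots,11$ so that the variables of each form have distinct colors.

**Belts and Stages.** For each form $f$, create $N$ pairs of *belts*. The two belts of a pair are *twins*, and are labelled $f$ and $-f$. There are $R$ belts in all. Belt $r$ has a *lane* $(r,y)$ for each integer *position* $y$ with $|y|\le W+4$. The lane is *inner* if $|y|\le W$.

Besides $s$ and $t$, the graph consists of $T$ *rounds* of twelve *stages* each. In each stage, each lane has an *in-node* and an *out-node*.

Consider stage $j\le11$ of a round and a variable $x$ of color $j$. List the lanes of all belts whose label contains $x$, one belt after another, with twins adjacent. Within a belt, use increasing order of position if $x$ has coefficient $+1$ in the label, and decreasing order otherwise. Regard the resulting list $\lambda_1,\lambda_2,\dots$ as cyclic. Join the in-node of $\lambda_i$ to the out-nodes of $\lambda_i$ and $\lambda_{i+1}$, and call these its *0-edge* and *1-edge* respectively. These edges form an even cycle, the *gate* of $x$. For a lane in no gate of the stage, join its in-node to its own out-node.

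In stage 12, join the in-node of $(r,y)$ to the out-node of $(r,y+a_0)$, where $a_0$ is the constant term of the label of $r$. Here positions are taken cyclically within the belt.

**Links.** Every in-node receives one further edge, its *in-link*. Likewise every out-node receives one *out-link*. Between consecutive stages of a round, link the out-node of each lane to the next in-node of the same lane.

The links between rounds are random. A *tag* is a pair $g=(\chi,i)$ with *direction* $\chi\in\{-1,1\}$ and $1\le i\le R/2$. For each round $\tau$ and each $|y|\le W$, independently choose a uniformly random bijection $\pi_{\tau,y}$ from tags to belts. Whenever $\tau<T$, $g=(\chi,i)$ and $|y|,|y+\chi|\le W$, link

- the last out-node of lane $(\pi_{\tau,y}(g),\,y)$ in round $\tau$, and
- the first in-node of lane $(\pi_{\tau+1,y+\chi}(g),\,y+\chi)$ in round $\tau+1$.

Link all remaining in-nodes to $s$ and all remaining out-nodes to $t$.

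The graph is undirected and all lengths are 1. The *forward* direction of a link is from $s$ or an out-node to $t$ or an in-node. Every vertex other than $s$ and $t$ has degree at most three, so edge-disjoint $s$–$t$ paths are internally vertex-disjoint. Both $s$ and $t$ have degree
$$k=R(2W+9)+9R(T-1)=O(\mu W^3\log W),$$
and $m=O(\mu W^4\log W)$.

**Claim 1** *In the* YES *case there are $k$ edge-disjoint $s$–$t$ paths of length at most $L$, whatever the bijections are.*

**Proof:** Fix an assignment that makes all forms zero. In each gate take all the 0-edges or all the 1-edges, according to the value of its variable. Take also all edges outside gates. This gives $k$ disjoint paths, and each round induces a permutation of the lanes.

A path that starts a round on an inner lane changes position at most four times, by one each time. It therefore stays within its belt, and its total displacement is the value of the belt's label, which is zero. So the permutation fixes every inner lane.

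A path on a non-inner lane consequently ends its round on a non-inner lane and goes to $t$. Any other path keeps its tag and advances by $\chi$ in each round, so it lasts at most $2W+1$ rounds. Its length is at most $24(2W+1)+1=L$. ■

#### 3.1.2 Nearly maximum routings

Let $\mathcal P$ be a family of at least $k-h$ edge-disjoint $s$–$t$ paths. Call a lane *clean* in a stage if $\mathcal P$ traverses both its in-link and its out-link forward, and *dirty* otherwise. At the in-node of a clean lane in a gate, $\mathcal P$ uses exactly one of the 0-edge and the 1-edge. This defines the *bit* of the lane.

**Claim 2** *Each stage has at most $2h$ dirty lanes. Clean lanes that are consecutive in a gate have equal bits.*

**Proof:** Let $X_j$ consist of $s$ and the nodes of the first $j$ stages of the network. Exactly $k$ edges leave $X_0$. Passing from $X_{j-1}$ to $X_j$ replaces the in-links of stage $j$ in the cut by its equally numerous out-links. So each of these cuts consists of $k$ links, all pointing forward out of $X_j$. Every path of $\mathcal P$ traverses one of them forward, so at most $h$ are not traversed forward. Applying this to $X_{j-1}$ and $X_j$ proves the first assertion.

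Now let $\lambda_i$ and $\lambda_{i+1}$ be clean. The out-link of $\lambda_{i+1}$ is used, so exactly one of the other two edges at its out-node is used. These are the 1-edge of $\lambda_i$ and the 0-edge of $\lambda_{i+1}$. Hence the two bits agree. ■

A *scenario* specifies the following for each stage: a set of at most $2h$ lanes called dirty, and a bit for every other lane in a gate, such that consecutive clean lanes have equal bits. By Claim 2, the family $\mathcal P$ has a scenario. The set of all scenarios does not depend on the random bijections.

**Claim 3** *There are at most $W^{\mu W^2}$ scenarios.*

**Proof:** A stage has $2\mu N(2W+9)$ lanes, and $2h\le\mu$. So there are at most $(2eN(2W+9))^\mu$ choices for its dirty set. There are at most $3\mu$ gates, and the dirty lanes cut them into at most $3\mu+2h\le4\mu$ pieces, each carrying one bit. For large $W$, a stage thus allows at most $(32eN(2W+9))^\mu\le W^{3\mu}$ choices. There are $12T$ stages, and $36T\le W^2$. ■

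Fix a scenario and a round $\tau$. Call a belt *regular* if neither it nor its twin has a dirty lane in any stage of the round. At most $48h$ belts are irregular.

A regular belt $r$ has a single bit in each of its three gates. Let $\sigma_\tau(r)$ be the value of its label at these bits. Put $\sigma_\tau(r)=0$ for irregular $r$. Let $p_\tau$ be the fraction of belts with $\sigma_\tau(r)\ne0$.

**Claim 4** *We have $\sum_r\sigma_\tau(r)=0$. In the* NO *case, $p_\tau\ge\delta/2$.*

**Proof:** Regular twins are adjacent in each of their gates, so they have the same bits. Their labels are opposite, so their values cancel.

At most $22h$ gates of the round contain a dirty lane. Each other gate has a single bit. Extend these bits to an assignment. At least $\delta\mu-110h$ forms are nonzero under this assignment and involve only gates without dirty lanes. Every regular belt of such a form has $\sigma_\tau(r)\neq0$. Therefore
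$$p_\tau R\ge2N(\delta\mu-110h)-48h\ge\delta R/2. \qquad ■$$

#### 3.1.3 A random walk

A scenario and the bijections together define a motion of *tokens*, whether or not the scenario comes from a routing. The *state* of a token is a pair $(y,g)$ consisting of a position and a tag. Initially there is one token in each state with $|y|\le W/2$. The number of tokens is $\nu\ge RW$.

In round $\tau$, a token in state $(y,g)$ moves as follows.

1. It starts on lane $(r,y)$, where $r=\pi_{\tau,y}(g)$.
2. In each stage, it is *lost* if its current lane is dirty. Otherwise it follows the edge given by the lane's bit, or the unique stage edge if the lane is in no gate.
3. After twelve stages it is on a lane $(r,y')$ with $|y'-y|\le4$. Let $g'=\pi_{\tau,y'}^{-1}(r)$, with direction $\chi'$. The new state is $(y'+\chi',g')$.
4. If the new position has absolute value greater than $W-5$, the token has *escaped*.

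Lost and escaped tokens stop moving. The others are *active*. Rule 4 ensures that the positions in rule 3 lie in $[-W,W]$, so the motion follows the links of the network. A token *survives* if it is active after round $T$.

Since consecutive clean lanes have equal bits, each stage moves the tokens on clean lanes injectively. Rule 3 is also injective. Thus two active tokens never share a lane, and at most $2h$ tokens are lost in each stage.

**Claim 5** *If a token survives in the scenario of $\mathcal P$, then $\mathcal P$ contains a path of length at least $12T$.*

**Proof:** The token is on a clean lane in each of the $12T$ stages. Hence $\mathcal P$ uses the in-link and the stage edge that the token follows there. These edges form a connected route, and the paths of $\mathcal P$ are internally vertex-disjoint. So the edges all lie on one path. ■

**Claim 6** *In the* NO *case, for any fixed scenario, the probability that no token survives is at most $e^{-RW/7000}$.*

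**Proof:** Directions in successive rounds are correlated, so we add a correction to the position. Define
$$a_T=0,\qquad a_{\tau-1}=(1-p_\tau)(1+a_\tau).$$
These numbers depend only on the scenario. By Claim 4 and induction, $0\le a_\tau\le2/\delta$.

A token with position $y$ and direction $\chi$ after $\tau$ rounds has *value* $Z=y+a_\tau\chi$. An escaped token keeps the value with which it escaped. A lost token keeps the value it had at the start of the round in which it was lost. Always $|Z|\le2W$, and the change $\Delta$ of $Z$ in one round satisfies $|\Delta|\le5+4/\delta\le A$. Let $\Psi_\tau$ be the sum of $Z^2$ over all tokens after $\tau$ rounds. It depends only on the bijections of rounds $1,\dots,\tau$.

**Expected Growth.** Condition on the bijections of the rounds before $\tau$. Consider an active token with position $y$ and direction $\chi$. Its belt $r$ is uniformly distributed.

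If $r$ is regular, the token is not lost and $y'=y+\sigma_\tau(r)$. When $\sigma_\tau(r)=0$, it keeps its direction. When $\sigma_\tau(r)\neq0$, its new direction is uniform given $r$, because $\pi_{\tau,y'}$ is independent of $\pi_{\tau,y}$. If irregular belts obeyed the same rule, then by Claim 4 the mean of $\Delta$ would be
$$\frac1R\sum_r\sigma_\tau(r)+(1+a_\tau)(1-p_\tau)\chi-a_{\tau-1}\chi=0.$$
The true mean therefore satisfies $|E\Delta|\le2A\cdot48h/R\le A/N$. Since $N\ge W$, the expected increase of $Z^2$ is
$$2Z\,E\Delta+E\Delta^2\le4A+A^2\le2A^2.$$
Summing over tokens and rounds, the conditional expected increases of $\Psi$ total at most
$$2A^2\nu T\le0.2\,\nu W^2. \tag{1}$$

**Growth When No Token Survives.** Initially $\Psi_0\le\nu(W/2+A)^2\le0.3\,\nu W^2$. At most $24hT\le\nu/10$ tokens are ever lost. An escaped token has $|Z|\ge W-A\ge0.95W$. So if no token survives, then $\Psi_T\ge0.8\,\nu W^2$. By (1), the sum in Proposition 2.4 is then at least $0.3\,\nu W^2$.

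**Concentration.** Exchange two values $r,r'$ of one bijection $\pi_{\tau,y}$. At most two tokens now start round $\tau$ on different lanes. Every other token follows the same route through the twelve stages as before. Its new state changes only if that route ends on $(r,y)$ or $(r',y)$, which happens for at most two tokens.

Thus at most four values change, each by at most $2A$, and $\Psi_\tau$ changes by at most $b=4\cdot2A\cdot4W=32AW$. The domains of the bijections have total size at most $3RWT$. By Proposition 2.4, the probability that no token survives is at most
$$\exp\Big(-\frac{(0.3\,RW^3)^2}{2\cdot3RWT\cdot(32AW)^2}\Big)\le e^{-RW/7000},$$
where we used $A^2T\le W^2/10$. ■

**Proof of Theorem 1:** We have $e^{-RW/7000}\le W^{-2\mu W^2}$. In the NO case, Claims 3 and 6 show that with probability at least $3/4$, every scenario has a surviving token. By Claim 5, every family of at least $k-h$ edge-disjoint $s$–$t$ paths then contains a path of length at least $12T=\Omega(W^2)$.

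Given $\beta\ge2$, take $W=\lceil C\beta\rceil$ for a large absolute constant $C$. Then $12T>\beta L$, and $h/k\ge c/(\beta^3\log\beta)$ for an absolute constant $c>0$.

Run the supposed approximation algorithm, and accept if it returns at least $k-h$ edge-disjoint paths of length at most $\beta L$. By Claim 1, YES instances are always accepted. NO instances are rejected with probability at least $3/4$. Hence NP $\subseteq$ coRP, which implies NP = ZPP.

The two notions of disjointness coincide in this network. Orienting the links forward and the stage edges from in-nodes to out-nodes gives an acyclic digraph, preserves Claim 1, and creates no new routings. This proves the last assertion. ■

The reduction takes time polynomial in $\mu$ and $W$. Taking $W$ to be a large fixed power of $\mu$ gives the following by-product.

**Corollary 3.1** *Unless* NP = ZPP, *for every $\epsilon>0$ the length of the longest of $k$ edge-disjoint $s$–$t$ paths in an undirected graph with unit lengths cannot be minimized in polynomial time within a factor $k^{1/3-\epsilon}$ or $m^{1/4-\epsilon}$. Here $k$ is part of the input.* ■

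### 3.2 Directed Graphs

**Theorem 2** *Assume* P $\ne$ NP, *and let $\beta\ge1$ and $0<\alpha\le1$ be constants. Directed $(s,t)$-BLEDP has a polynomial time $(\alpha,\beta)$-approximation if and only if $\alpha\le1-1/\beta$. The hardness holds for unit lengths.*

**Proof:** Sufficiency is the algorithm of [8, Section 4.1.2]. Suppose $\alpha>1-1/\beta$, and choose positive integers $p,q$ with $1-\alpha<q/p<1/\beta$. Let $H$ be an instance of Proposition 2.2(1).

The network is a sequence of sections. Each section is entered and left by $p$ arcs, one on each of the lanes $1,\dots,p$. The first arcs come from $s$, and the last go to $t$. There are two kinds of section.

- In a *toll section* every lane passes straight through, and each of the lanes $1,\dots,q$ includes a *toll path* of $M$ extra arcs.
- In *swap section $i$*, lanes $i$ and $i+1$ enter a copy of $H$ at $x_1$ and $x_2$. They leave it from $y_2$ and $y_1$ respectively. The other lanes pass straight through.

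Take a toll section followed by swap sections $1,\dots,p-1$, and repeat this block $p$ times. Let $M_0$ be the number of arcs outside the toll paths. Choose $M>\beta M_0/(p-\beta q)$, and put $L=qM+M_0$. Then $pM>\beta L$.

If $H$ has the two paths, use them in every swap section. Each block then shifts the $p$ paths cyclically. So each path uses exactly $q$ toll paths and has length at most $L$.

If $H$ does not have the two paths, then two paths entering the same copy of $H$ leave it in the same order. A path entering alone can move only to the vacant adjacent lane. Hence every family of disjoint paths keeps its order throughout the network. If the family has more than $p-q$ paths, its first path is always on one of the lanes $1,\dots,q$. That path has length at least $pM>\beta L$.

Since $\alpha p>p-q$, an $(\alpha,\beta)$-approximation distinguishes the two cases. ■

## 4 Undirected $(s,t)$-BLEDP Without Stretch

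**Theorem 3** *For every $\epsilon>0$, it is NP-hard to approximate $(s,t)$-BLEDP within $m^{1/2-\epsilon}$ on undirected planar graphs with lengths written in binary. With unit lengths, it is NP-hard to approximate within any constant factor.*

**Proof:** Let $H$ be an instance of Proposition 2.2(2). We use the half-grid of [14], which is based on that of [8]. Take a copy $H_{ij}$ of $H$ for all $1\le i<j\le N$, and vertices $s_j,b_j$ for $1\le j\le N$. Join them by single edges, called *connectors*, as follows.

- *Row $j$* runs through $s_j,H_{1j},\dots,H_{j-1,j},b_j$. It enters each copy at $x_2$ and leaves at $y_2$.
- *Column $i$* runs through $b_i,H_{i,i+1},\dots,H_{iN},t$. It enters each copy at $x_1$ and leaves at $y_1$.

Join $s$ to every $s_j$. The resulting graph is planar.

The connectors of row $j$ and of column $j$ have *level* $j$. In $H_{ij}$, wide edges have level $j$ and the others have level $i$. Put $M=m+1$ and $L=M^N$. Give an edge of level $j$ the length $M^{N-j}$, and give $ss_j$ the length $L-M^{N-j+1}+1$. A path starting with $ss_j$ then has length at most $L$ exactly when all its other edges have level at least $j$.

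If $H$ has the two paths, route path $j$ along row $j$ and then column $j$. This gives $N$ edge-disjoint paths of length at most $L$.

Conversely, let $P_i$ and $P_j$ be edge-disjoint paths of length at most $L$ that start with $ss_i$ and $ss_j$, where $i<j$. The column connectors at the copies in row $j$ have level less than $j$. So $P_j$ uses every connector of row $j$, and crosses each copy in that row from $x_2$ to $y_2$ on wide edges.

When $P_i$ leaves rows $1,\dots,j-1$ for the last time, it enters some copy $H_{i'j}$ at $x_1$. The row connectors are taken, so it leaves that copy at $y_1$. Hence $H$ has the two paths.

The optimum is therefore either $N$ or at most 1, and $m=O(N^2|H|)$. Each length has $O(N\log m)$ bits. Taking $N$ to be a large fixed power of $|H|$ proves the first assertion. For constant $N$ the lengths are polynomially bounded, and subdividing the edges proves the second. ■

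## 5 Hardness of Approximating ISF

**Theorem 4** *For every $\gamma\in[0,1]$ and $\epsilon>0$, it is NP-hard to approximate ISF within $m^{(1+\gamma)/2-\epsilon}$, even on acyclic digraphs with $d_{\max}\le m^{\gamma+\epsilon}$.*

**Proof:** We reduce from independent set. Let $G=(V,E)$ have $n$ vertices, none of them isolated, and independence number $I$. Put
$$p=\lceil3/\epsilon\rceil,\qquad F=n^p,\qquad D=\lceil F^{2\gamma/(1+\gamma)}\rceil\le F.$$
Create a pair $(s_a,t_a)$ for every $a\in V^p$.

For each coordinate $i$ and vertex $v$, build a separate grid. It has one column for each $a$ with $a_i=v$. The tuples $b$ with $b_i$ adjacent to $v$ are divided into at most $\lceil F/D\rceil$ groups of size at most $D$, and each group receives one row.

Each cell of the grid is an arc of capacity $D$. Its head has arcs of capacity $D$ to the tails of the cells immediately below it and to its right. For the column of $a$, add arcs of capacity $D$ from $s_a$ to the top cell and from the bottom cell to $t_a$. For each $b$ in a row, add arcs of capacity 1 from $s_b$ to the leftmost cell and from the rightmost cell to $t_b$. The demand of a pair is the total capacity leaving its source.

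A served pair must saturate all arcs at its source. In each grid it has only one exit, and flow moves only down or right. So its flow stays in its own column or row.

Any set of columns of a grid can be used together, and so can any set of rows. A used column and a used row, however, put at least $D+1$ units on their common cell. Thus $S\subseteq V^p$ can be served exactly when each of its $p$ projections is independent in $G$. The optimum is $I^p$, and the largest projection of $S$ has size at least $|S|^{1/p}$. A $\rho$-approximation therefore yields a $\rho^{1/p}$-approximation for independent set.

The network has $O(nF^2/D)$ arcs. After padding with isolated arcs, $m=\Theta(nF^{2/(1+\gamma)})$. For large $n$ we have $d_{\max}\le p(D+n)\le m^{\gamma+\epsilon}$. Finally, $\rho=m^{(1+\gamma)/2-\epsilon}$ is $O(nF^{1-\epsilon})$, so $\rho^{1/p}\le n^{1-\epsilon/2}$ for large $n$. The theorem follows from Proposition 2.3. ■
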